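# A short proof of the strong Lyapunov function theorem for the consensus + innovations estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorenz-Meyer, Rueda-Escobedo, Moreno and Schiffer constructed a strong Lyapunov function for the continuous-time consensus + innovations parameter estimator. Their proof passes through two observability Gramians and a theorem on output injection. We give a short, self-contained proof for the same function under the same assumptions. It rests on two facts: the function is the integral of the usual energy over the last excitation window, and every curve satisfies a Poincaré-type inequality on that window. The same inequality proves their $\mathcal L_2$-gain theorem directly, under a weaker matrix inequality.

## I. Introduction

### A. Motivation and literature review

In a consensus + innovations (C+I) estimator, each agent corrects its estimate of a common parameter using its own measurements and the estimates of its neighbors. In continuous time, convergence under cooperative persistency of excitation was established in [2], [3]. The main theorem of [1], its Theorem 1, adds an explicit strong Lyapunov function (LF). Theorem 2 of [1] then uses this function to certify an $\mathcal L_2$-gain through a linear matrix inequality (LMI).

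The only proof of the main theorem known to us is the original one. It has three stages:

1. The Gramian of an auxiliary system is bounded by an eigenvector expansion and a min-max problem.
2. The bounds are transferred to the error system by adapting the proof of the output injection theorem in [4].
3. The matrix of the LF is differentiated using identities for the state transition matrix.

The devices we use instead are classical. Splitting a vector into consensus and disagreement parts underlies [1]–[3]. Comparing a trajectory with its value at one end of a window is the standard argument for the centralized gradient algorithm [5, Sec. 2.5]; see [6, Lemma 2] for a recent version. Integrating an energy along solutions over a finite window is a Massera-type construction [7], and a related averaging technique is applied to persistently excited systems in [8]. Energy balances between noise and output error are familiar from adaptive filtering [9]. For centralized algorithms, strong LFs are given in [10], [11], and decay rates and gains are derived from the contraction over one window in [12].

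### B. Contributions

The simplification has three parts:

- We observe that the LF of [1] is exactly a moving integral of the energy. Its bounds and its derivative can then be read off, which removes the third stage.
- We replace the first two stages by one elementary inequality for arbitrary curves. It needs no auxiliary system, eigenbasis or observability theorem, and the resulting constant is at least as good as that of [1].
- Since this inequality does not involve the dynamics, it also applies to disturbed trajectories. This proves the $\mathcal L_2$-gain theorem without a strong LF or an upper bound on a Gramian.

Section II recalls the estimator, and Section III states the results. Section IV compares the constants in an example, and Section V concludes. All proofs are in Section VI, where Subsections A and B form the complete proof of the main theorem.

### Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\otimes$ for the Kronecker product, and $\mathbf 1_n$ for the vector of ones. For a fixed window length $T>0$, let
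$$\|f\|_t^2=\int_{t-T}^t|f(s)|^2\,ds .$$
Coefficients are measurable, and solutions are locally absolutely continuous. A system with input $\delta$ and output $z$ has $\mathcal L_2$-gain at most $\sqrt\gamma$ if, for each initial state, there is a $b\ge0$ such that $\|z\|_{\mathcal L_2}\le\sqrt\gamma\,\|\delta\|_{\mathcal L_2}+b$ for all $\delta\in\mathcal L_2[0,\infty)$.

## II. C+I-based distributed parameter estimation

Consider $n$ agents on an undirected, time-varying graph with oriented incidence matrix $D(t)$, Laplacian $L(t)=D(t)D^\top(t)$ and neighbor sets $\mathcal N_i(t)$. Agent $i$ measures $y_i(t)=C_i(t)\theta$, where $\theta\in\mathbb R^N$ is unknown, and runs
$$\dot{\hat\theta}_i=-\alpha\Gamma_i\sum_{j\in\mathcal N_i(t)}(\hat\theta_i-\hat\theta_j)-\Gamma_iC_i^\top(C_i\hat\theta_i-y_i).$$
Define
$$\Gamma=\operatorname{diag}(\Gamma_i),\qquad C=\operatorname{diag}(C_i),\qquad B=\sqrt\alpha\,D^\top\otimes I_N,\qquad \Lambda=\begin{bmatrix}C\\B\end{bmatrix}.$$
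The stacked error $x=\operatorname{col}(\hat\theta_1-\theta,\dots,\hat\theta_n-\theta)$ obeys
$$\dot x=-\Gamma\Lambda^\top(t)\Lambda(t)\,x. \tag{1}$$
Let $\Phi(s,t)$ be the state transition matrix of (1). The number of rows of $\Lambda$ may vary with time, which plays no role below.

**Assumption 1.** The matrices $\Gamma_i$ are symmetric positive definite, and $\alpha>0$.

We write $r_0=\lambda_{\min}(\Gamma)$ and $r_1=\lambda_{\max}(\Gamma)$.

## III. Main results

The remaining hypotheses are also those of [1].

**Assumption 2.** There are positive constants $T,\underline\iota_1,\underline\lambda,r_2,r_3$ such that:

- **(A2.1)** $\int_{t-T}^t\sum_iC_i^\top C_i\,ds\ge\underline\iota_1I_N$ for all $t\ge T$.
- **(A2.2)** $|C_i^\top(t)C_i(t)|\le r_2$ for all $i$ and all $t\ge0$.
- **(A2.3)** For $t\ge T$, the zero eigenvalue of $\int_{t-T}^tL\,ds$ is simple and all other eigenvalues are at least $\underline\lambda$. Moreover, $|L(t)|\le r_3$ for all $t\ge0$.

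To give a meaning to windows ending before time $T$, set $C_i(s)=C_i(s+T)$ and $D(s)=D(s+T)$ for $-T\le s<0$. For $0\le t\le T$, the integrals in Assumption 2 then equal those over $[0,T]$. Hence the window conditions hold for all $t\ge0$.

With $r_4=r_2+\alpha r_3$, we have $|\Lambda(t)|^2\le r_4$. We abbreviate $a=\underline\iota_1/n$, $R=r_2T$ and $\ell=\alpha\underline\lambda$, and put
$$\mu=\frac{a\ell}{a+\ell+R},\qquad \rho=\frac{r_1r_4T}{\sqrt2},\qquad m=\frac{\mu}{(1+\rho)^2}.$$
By (A2.1) and (A2.2),
$$\mu\le a\le R\le r_4T. \tag{2}$$

### A. Strong Lyapunov function for C+I-based distributed parameter estimation

Our only lemma says that a curve with small output and small velocity must itself be small.

**Lemma 1.** *Under Assumptions 1 and 2, let $t\ge0$ and let $\xi:[t-T,t]\to\mathbb R^{nN}$ be absolutely continuous with square-integrable derivative. Then*
$$\sqrt\mu\,|\xi(t)|\le\|\Lambda\xi\|_t+T\sqrt{r_4/2}\;\|\dot\xi\|_t. \tag{3}$$

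The next statement is [1, Theorem 1], with explicit constants added.

**Theorem 1.** *Under Assumptions 1 and 2, the origin of (1) is globally uniformly asymptotically stable, and $V(x,t)=x^\top P(t)x$ with*
$$P(t)=\frac T2\Gamma^{-1}+\int_{t-T}^t(s-t+T)\,\Phi^\top(s,t)\Lambda^\top(s)\Lambda(s)\Phi(s,t)\,ds$$
*is a strong LF. More precisely, for all $x$ and all $t\ge0$,*
$$\frac{T}{2r_1}|x|^2\le V(x,t)\le\frac{T\mathrm e^{2r_1r_4T}}{2r_0}|x|^2,\qquad \dot V(x,t)\le-m|x|^2, \tag{4}$$
*where $\dot V$ is the derivative along (1).*

The proof also yields a convergence rate and an input-to-state stability gain.

**Corollary 1.** *Under Assumptions 1 and 2, take any numbers $0<\iota\le m$ and $\bar\iota\ge\iota$. Set $\kappa_1=T/(2r_0)+T\bar\iota$ and $\kappa_2=T/(2r_1)$. For $t\ge t_0\ge0$, the solutions of $\dot x=-\Gamma\Lambda^\top\Lambda x+d$ satisfy*
$$|x(t)|\le\sqrt{\frac{\kappa_1}{\kappa_2}}\left(\mathrm e^{-\frac{\iota}{2\kappa_1}(t-t_0)}|x(t_0)|+\frac{2\kappa_1}{\iota}\sup_{[t_0,t]}|d|\right).$$

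### B. $\mathcal L_2$-gain tuning in the presence of disturbances

Parameter drift, measurement noise and communication errors are modeled in [1] by an input $\delta$ acting as
$$\dot x=-\Gamma\Lambda^\top(\Lambda x-\Delta_2\delta)-\Delta_1\delta,\qquad z=Q_0\Lambda x+Qx+W\delta. \tag{5}$$
The two performance outputs of [1] correspond to $Q_0=0$ and to $Q=0$. If $\Delta_2$ and $Q_0$ depend on the current edge set, the LMI below is required for each edge set that occurs.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\iota\le m$. Suppose that $c_1,c_2,\gamma,\gamma_2>0$ satisfy $\Gamma\ge\sqrt{\gamma_2}\,I$ and*
$$\begin{bmatrix}
(c_2T-c_1)I&0&Q_0^\top&0&0\\
0&-\frac{c_2\iota}{2}I&Q^\top&0&0\\
Q_0&Q&-I&W&0\\
0&0&W^\top&c_1\Delta_2^\top\Delta_2-\gamma I&-\beta\Delta_1^\top\\
0&0&0&-\beta\Delta_1&-\gamma_2I
\end{bmatrix}\le0, \tag{6}$$
*where $\beta=2c_1/\sqrt{c_2\iota}$. Then (5) has $\mathcal L_2$-gain at most $\sqrt\gamma$.*

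To recover the quantitative statements of [1], we recall its constants. They are $\bar\iota_2=r_4T$, $\varphi_2=\frac14(\mathrm e^{2r_1\bar\iota_2}-1)-\frac12r_1\bar\iota_2$, and
$$\underline\iota_2=\min_{0\le q\le1}\max\Big\{\ell q,\ a(1-q)-2R\sqrt{q(1-q)}\Big\},$$
$$\underline\iota_3=\frac{\underline\iota_2^{\,2}}{\big(\sqrt{\bar\iota_2}+\sqrt{\bar\iota_2+(\rho^2-1)\underline\iota_2}\,\big)^2},\qquad
\bar\iota_3=\Big(\sqrt{\bar\iota_2}+\sqrt{\bar\iota_2+(\varphi_2-1)\underline\iota_2}\Big)^2 .$$
Here $\underline\iota_3$ is the expression in [1, Eq. (14)] with its numerator rationalized. For $\rho=1$ it equals $\underline\iota_2^{\,2}/(4\bar\iota_2)$. The square is missing from that case in [1], which we read as a misprint.

**Proposition 1.** *Under Assumptions 1 and 2, $0<\underline\iota_3\le m\le\bar\iota_3$.*

We may therefore take $\iota=\underline\iota_3$ and $\bar\iota=\bar\iota_3$. Corollary 1 then gives Corollaries 1 and 2 of [1]. The LMIs of [1] are (6) with the positive semidefinite matrix
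$$\frac{8c_2\bar\iota_3^{\,2}}{\underline\iota_3}\big(\Delta_1^\top\Delta_1+r_4\gamma_1\Delta_2^\top\Delta_2\big),\qquad\gamma_1\ge r_1^2,$$
added to the fourth diagonal block, so they imply (6). Thus Theorem 2 contains Theorem 2 and Corollaries 3 and 4 of [1], and it shows that this extra term can be dropped.

**Remark 1.** The simulations in [1] replace $\underline\iota_3$ by a numerical estimate. Theorem 2 covers such a value only if it does not exceed $m$.

## IV. Application example

Take two permanently linked agents with $N=1$ and $C_i=\Gamma_i=\alpha=T=1$. Then $a=R=1$, $\ell=2$ and $r_4=3$. Our constants are $\mu=1/2$ and $m\approx0.051$. Those of [1] are $\underline\iota_2=2/(5+2\sqrt3)\approx0.236$ and $\underline\iota_3\approx0.0041$.

The example also shows why it is useful to avoid upper bounds on Gramians. The matrix $A=\Lambda^\top\Lambda$ has eigenvalues $1$ and $3$. Hence the observability Gramian
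$$\int_{t-1}^t\Phi^\top(s,t)A\,\Phi(s,t)\,ds=\tfrac12(\mathrm e^{2A}-I)$$
has norm $(\mathrm e^6-1)/2>200$. The upper bound asserted in [1, Lemma 2] is $\bar\iota_3\approx47$, so that bound fails as printed. By Section III, the theorems and corollaries of [1] nevertheless remain valid.

## V. Conclusions

The strong LF of the C+I estimator is a moving integral of the energy, and its strict decrease follows from one inequality for curves on a window. Combined with the energy balance, that inequality also gives the convergence rate, the input-to-state stability gain and the $\mathcal L_2$-gain condition, with no loss in the constants.

## VI. Proof of the main results

### A. Proof of Lemma 1

Let $w=\xi(t)$. Write $w=u+v$, where $u=\mathbf 1_n\otimes\vartheta$ and $v$ is orthogonal to all vectors of this form. Since $|u|^2=n|\vartheta|^2$ and $Bu=0$, the three parts of Assumption 2 give
$$a|u|^2\le\|Cu\|_t^2,\qquad \|Cv\|_t^2\le R|v|^2,\qquad \ell|v|^2\le\|Bw\|_t^2 .$$
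By the triangle and Cauchy–Schwarz inequalities,
$$\sqrt a\,|u|\le\|Cw\|_t+\sqrt{R/\ell}\;\|Bw\|_t\le\sqrt{1+R/\ell}\;\|\Lambda w\|_t .$$
Therefore
$$|w|^2=|u|^2+|v|^2\le\Big(\frac{\ell+R}{a\ell}+\frac1\ell\Big)\|\Lambda w\|_t^2=\frac1\mu\|\Lambda w\|_t^2 .$$
Cauchy–Schwarz also gives $|w-\xi(s)|^2\le(t-s)\|\dot\xi\|_t^2$ on the window, so $\|\Lambda(w-\xi)\|_t^2\le\frac12r_4T^2\|\dot\xi\|_t^2$. Now (3) follows from $\|\Lambda w\|_t\le\|\Lambda\xi\|_t+\|\Lambda(w-\xi)\|_t$. ∎

### B. Proof of Theorem 1

Every state at time $t$ lies on a solution $x(\cdot)$ of (1) defined on $[-T,\infty)$. Its energy $E=\frac12x^\top\Gamma^{-1}x$ satisfies
$$\frac{|x|^2}{2r_1}\le E\le\frac{|x|^2}{2r_0},\qquad \dot E=-|\Lambda x|^2 .$$
Since $\Phi(s,t)x(t)=x(s)$, integration by parts yields
$$V(x(t),t)=TE(t)-\int_{t-T}^t(s-t+T)\dot E(s)\,ds=\int_{t-T}^tE(s)\,ds. \tag{7}$$
From $0\le-\dot E\le2r_1r_4E$ we get $E(t)\le E(s)\le\mathrm e^{2r_1r_4T}E(t)$ on the window. This proves the two bounds on $V$ in (4).

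By (1), $|\dot x|\le r_1\sqrt{r_4}\,|\Lambda x|$, so Lemma 1 gives $\sqrt\mu\,|x(t)|\le(1+\rho)\|\Lambda x\|_t$. Differentiating (7), we obtain
$$\dot V=E(t)-E(t-T)=-\|\Lambda x\|_t^2\le-m|x(t)|^2. \tag{8}$$
This completes (4). By (4), $\dot V\le-cV$ for a constant $c>0$. Hence $V$, and with it $|x|$, decays exponentially, uniformly in the initial time. ∎

### C. Proof of Corollary 1

First let $d=0$, and put $h=2r_0\iota$. By (8), $E(t-T)\ge(1+h)E(t)$. As $E$ is nonincreasing, iteration gives
$$|x(t)|^2\le\frac{r_1}{r_0}(1+h)^{1-(t-t_0)/T}|x(t_0)|^2 .$$
Since $1+h\le2r_0\kappa_1/T$, we have
$$\frac{r_1}{r_0}(1+h)\le\frac{\kappa_1}{\kappa_2},\qquad \ln(1+h)\ge\frac h{1+h}\ge\frac{T\iota}{\kappa_1}.$$
Thus $|\Phi(t,t_0)|\le\sqrt{\kappa_1/\kappa_2}\;\mathrm e^{-\iota(t-t_0)/(2\kappa_1)}$. The claim for general $d$ follows by variation of constants. ∎

### D. Proof of Theorem 2

Set $\delta=0$ on $[-T,0)$ and continue the solution of (5) backward to time $-T$. Keep $E=\frac12x^\top\Gamma^{-1}x$. Write $d_j=\Delta_j\delta$, $\eta=\Lambda x$ and $\varepsilon=\eta-d_2$, so that $\dot x=-\Gamma\Lambda^\top\varepsilon-d_1$. Put
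$$\sigma=\frac{2c_1}{c_2\iota\gamma_2},\qquad F=|\eta|^2+|\varepsilon|^2+\sigma|d_1|^2 .$$
The first diagonal block of (6) gives $c_1\ge c_2T$.

*Window estimate.* By Lemma 1,
$$\sqrt\mu\,|x(t)|\le\|\eta\|_t+\rho\|\varepsilon\|_t+T\sqrt{r_4/2}\;\|d_1\|_t .$$
We have $\gamma_2\le r_1^2$, and (2) gives $\iota\le m\le r_4T/(4\rho)$. Consequently,
$$\frac{r_4T^2}{2\sigma}\le\frac{r_4T\iota\gamma_2}{4}\le\frac{(r_1r_4T)^2}{16\rho}=\frac\rho8 .$$
As $1+\rho^2+\rho/8\le(1+\rho)^2$, Cauchy–Schwarz yields $m|x(t)|^2\le\int_{t-T}^tF\,ds$. Integrating in $t$, we find for every $\tau\ge0$ that
$$\iota\int_0^\tau|x|^2\,dt\le T\int_{-T}^\tau F\,dt. \tag{9}$$

*Energy balance.* Since $d_2=\eta-\varepsilon$,
$$2\dot E=-2\eta^\top\varepsilon-2x^\top\Gamma^{-1}d_1=|d_2|^2-|\eta|^2-|\varepsilon|^2-2x^\top\Gamma^{-1}d_1 .$$
By Young's inequality, $2|x^\top\Gamma^{-1}d_1|\le\sigma|d_1|^2+|x|^2/(\sigma\gamma_2)$. Hence
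$$2c_1\dot E\le-c_1F+c_1|d_2|^2+2c_1\sigma|d_1|^2+\tfrac{c_2\iota}{2}|x|^2. \tag{10}$$

*Use of the LMI.* Evaluate the quadratic form of (6) at $\operatorname{col}(\eta,x,z,\delta,-\beta d_1/\gamma_2)$. Because $\beta^2/\gamma_2=2c_1\sigma$, this gives
$$|z|^2-\gamma|\delta|^2\le(c_1-c_2T)|\eta|^2-c_1|d_2|^2-2c_1\sigma|d_1|^2+\tfrac{c_2\iota}{2}|x|^2 .$$
Adding (10) and using $|\eta|^2\le F$, we obtain
$$|z|^2-\gamma|\delta|^2+2c_1\dot E\le c_2\big(\iota|x|^2-TF\big).$$
Integrate over $[0,\tau]$ and apply (9). Since $E(\tau)\ge0$, and $F=-2\dot E$ on $[-T,0)$,
$$\int_0^\tau\big(|z|^2-\gamma|\delta|^2\big)dt\le2c_1E(0)+c_2T\int_{-T}^0F\,dt\le2c_1E(-T).$$
The right-hand side is independent of $\delta$ and $\tau$, and it vanishes if $x(0)=0$. Letting $\tau\to\infty$ proves the claim with $b=\sqrt{2c_1E(-T)}$. ∎

### E. Proof of Proposition 1

The maximum in the definition of $\underline\iota_2$ is continuous and positive on $[0,1]$, so $\underline\iota_2>0$. At $q=a/(a+\ell+R)$, its two entries are
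$$\mu\qquad\text{and}\qquad\mu+\frac{R\big(a-2\sqrt{a(\ell+R)}\big)}{a+\ell+R}.$$
The second is at most $\mu$ because $a\le R$. With (2), this gives $\underline\iota_2\le\mu\le\bar\iota_2$. The denominator of $\underline\iota_3$ is therefore at least $(1+\rho)^2\underline\iota_2$, and
$$0<\underline\iota_3\le\frac{\underline\iota_2}{(1+\rho)^2}\le m\le\bar\iota_2\le\bar\iota_3 .$$
∎
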